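# Clarke Generalized Jacobian of Löwner Operators: From Threshold Graphs to Cographs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a locally Lipschitz function of one variable, and let $F$ apply $f$ to the eigenvalues of a symmetric matrix. We express the Clarke generalized Jacobian of $F$ at $X$ as the convex hull of finitely many explicit orbits, under a one-sided condition on $f$ at the repeated eigenvalues of $X$. The condition holds where $f$ is semismooth and where its Clarke subdifferential is continuous. For every $f$, it fails at most on a meagre set. The formula of Malick and Sendov for the projection onto the positive semidefinite cone is the case $f(t)=\max\{t,0\}$. Without the condition, we prove a sharp outer estimate indexed by cographs, and we show that a finite formula need not exist.

**Keywords:** Löwner operator, Clarke generalized Jacobian, positive semidefinite matrices, divided differences, cographs, nonsmooth analysis.

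**Mathematics Subject Classification:** primary: 49J52, secondary: 15A16, 47A56.

## 1 Introduction

### 1.1 Motivations

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product. A locally Lipschitz function $f:\mathbb R\to\mathbb R$ generates the *Löwner operator*
$$F\big(U(\operatorname{Diag}x)U^\top\big)=U\operatorname{Diag}\big(f(x_1),\dots,f(x_n)\big)U^\top ,\qquad U \text{ orthogonal}.$$
For $f(t)=\max\{t,0\}$, this is the projection onto the positive semidefinite cone. Malick and Sendov [10, Theorem 3.7] computed its Clarke generalized Jacobian $\partial_CF(X)$. It is the convex hull of the orbits of finitely many Hadamard multipliers, whose block at the zero eigenvalue is a staircase of zeros and ones. We ask three questions about a general $f$.

(i) Which multipliers can occur in $\partial_CF(X)$?

(ii) What replaces the staircase formula when $f$ is not semismooth?

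(iii) Do finitely many orbits always suffice?

Theorem 3.4 is our main result. For every $f$ and $X$, it bounds $\partial_CF(X)$ by the convex hull of the orbits of multipliers whose blocks encode *cographs*, the graphs with no induced path on four vertices. The bound is attained when $\partial f$ is continuous at the repeated eigenvalues of $X$. More generally, the theorem gives an exact formula whenever these eigenvalues are *good* (Definition 2.4). Good points include all points of semismoothness and, for every $f$, a dense $G_\delta$ subset of $\mathbb R$. At other repeated eigenvalues we do not obtain a finite formula, and Example 4.4 shows that the answer to (iii) is negative.

The closest earlier results are the following.

- Kong, Tunçel and Xiu [9] extended the formula of [10] to projections onto symmetric cones. There $f$ is still $\max\{t,0\}$.
- For general $f$, Chen, Qi and Tseng [2, Section 4] proved an entrywise outer estimate: in the block of an eigenvalue $\mu$, each entry of the multiplier lies in $\partial f(\mu)$. Corollary 4.2 shows that this estimate is never exact if such a block has size at least four and $\partial f(\mu)$ is not a point.
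- Ding, Sun, Sun and Toh [7, Section 6] reduced the generalized Jacobian of a spectral operator to that of its directional derivative. For Löwner operators, their strict differentiability hypothesis amounts to semismoothness of $f$ at the eigenvalues. The semismooth case of Theorem 3.4 is therefore essentially a consequence of [7] and [10]. The other cases are not: by Proposition 4.3, the reduction holds for all matrix sizes only in the semismooth case.

The reduction to limits of divided differences in Section 3.1 follows [10]. To analyse these limits, we write a matrix of divided differences as an average over random binary trees. The trees come from the classical device of competing exponential variables, as in the one-dimensional Mondrian process [11]. Multipliers organized along binary trees are also used for norm estimates in harmonic analysis; see [13].

### 1.2 Basic notation

The vector $\lambda(X)$ lists the eigenvalues of $X$ in nonincreasing order, and
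$$O(n)^X=\{U\in O(n)\mid X=U(\operatorname{Diag}\lambda(X))U^\top\}.$$
The entries of a matrix $B$ are $B^{ij}$, its principal submatrix on an index set $C$ is $B[C]$, and $\|B\|_\infty=\max|B^{ij}|$. The all-ones matrix is $\mathbf 1$, and $\circ$ is the Hadamard product.

For $U\in O(n)$ and $B\in S^n$, we denote by $U\cdot B$ the linear map
$$H\longmapsto U\big(B\circ(U^\top HU)\big)U^\top$$
on $S^n$. In [10] it is written $U\cdot\operatorname{Diag}^{(12)}B$. It is self-adjoint, with eigenvalues $B^{ij}$ for $i\le j$ and eigenvectors $u_iu_j^\top+u_ju_i^\top$, where the $u_i$ are the columns of $U$. Since $U\cdot B$ is linear in $B$,
$$\operatorname{conv}\big(O(n)^X\cdot\mathcal S\big)=\operatorname{conv}\big(O(n)^X\cdot\operatorname{conv}\mathcal S\big)\qquad\text{for }\mathcal S\subseteq S^n.\tag{1}$$

Throughout, $f$ is locally Lipschitz and $\Omega$ is the set of its points of differentiability. The Clarke subdifferential $\partial f(t)$ is the interval whose endpoints are the lower and upper limits of $f'(s)$ as $s\to t$ in $\Omega\setminus\{t\}$; see [4, Theorem 2.5.1]. Convergence of compact intervals means convergence of their endpoints.

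We write $f[s,t]=(f(s)-f(t))/(s-t)$ for $s\ne t$. This is the mean value of $f'$ between $s$ and $t$. We also set $f[t,t]=f'(t)$ for $t\in\Omega$. The *Löwner matrix* of $x\in\Omega^m$ is
$$\mathcal B(x)=\big(f[x_i,x_j]\big)_{i,j=1}^m .$$

### 1.3 Derivative of Löwner operators

**Theorem 1.1** ([2, Section 4]). *The operator $F$ is locally Lipschitz. It is differentiable at $Y=U(\operatorname{Diag}y)U^\top$ if, and only if, $y\in\Omega^n$. In that case $\nabla F(Y)=U\cdot\mathcal B(y)$.*

The Clarke generalized Jacobian is
$$\partial_CF(X)=\operatorname{conv}\Big\{\lim_{\nu\to\infty}\nabla F(Y_\nu)\ \Big|\ Y_\nu\to X,\ \nabla F(Y_\nu)\text{ exists},\ Y_\nu\notin N\Big\}.\tag{2}$$
Here $N$ is any Lebesgue null set, and its choice does not affect the result [14, Theorem 4].

## 2 Study of the Löwner matrices

### 2.1 Tree matrices

**Definition 2.1 (Tree matrices).** A matrix $B\in S^m$ is a *tree matrix* if $m=1$, or if its index set splits into two nonempty parts $C$ and $C'$ such that

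- $B^{ij}$ takes a single value for $i\in C$ and $j\in C'$;
- $B[C]$ and $B[C']$ are tree matrices.

For a compact interval $I$, let $\mathcal T_m(I)$ be the finite set of $m\times m$ tree matrices whose entries are all endpoints of $I$.

Let $I=[a,b]$ with $a<b$, and let $B$ have entries in $\{a,b\}$. Join $i\neq j$ by an edge when $B^{ij}=b$. Then $B\in\mathcal T_m(I)$ exactly when this graph is built from single vertices by disjoint unions and joins. Such graphs are the cographs, and they are characterized by having no induced path on four vertices [5]. The diagonal of $B$ is unrestricted.

Applying a function to every entry of a tree matrix gives a tree matrix. We shall use this for the projection onto an interval.

**Lemma 2.2.** *An $m\times m$ tree matrix with entries in $I$ belongs to $\operatorname{conv}\mathcal T_m(I)$.*

**Proof.** Fix the successive splits. The matrix is then a linear function of $2m-1$ numbers: one for each split and one for each diagonal entry. These numbers range over the cube $I^{2m-1}$, whose vertices give elements of $\mathcal T_m(I)$. ∎

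### 2.2 Divided differences as averages of tree matrices

Let $y_1>\dots>y_m$ and $z_1,\dots,z_m$ be real numbers. For $1\le k<m$, the $k$-th *gap* has length and slope
$$\ell_k=y_k-y_{k+1},\qquad s_k=\frac{z_k-z_{k+1}}{\ell_k}.$$
Let $\tau_1,\dots,\tau_{m-1}$ be independent exponential random variables with rates $\ell_1,\dots,\ell_{m-1}$. They are almost surely distinct. For $i<j$, let $\kappa(i,j)$ be the index $k\in\{i,\dots,j-1\}$ with the smallest $\tau_k$. Then
$$\mathbb P\big(\kappa(i,j)=k\big)=\int_0^\infty\ell_k\,e^{-(y_i-y_j)t}\,dt=\frac{\ell_k}{y_i-y_j}\qquad(i\le k<j).\tag{3}$$
Define a random symmetric matrix $R$ by $R^{ij}=s_{\kappa(i,j)}$ for $i<j$, with any prescribed deterministic diagonal.

**Lemma 2.3.** *For every interval $S$ of indices, $R[S]$ is almost surely a tree matrix. Moreover,*
$$\mathbb E\,R^{ij}=\frac{z_i-z_j}{y_i-y_j}\qquad(i\ne j).$$

**Proof.** Let $S=\{u,\dots,v\}$ with $u<v$, and let $k=\kappa(u,v)$. If $u\le i\le k<j\le v$, then $\kappa(i,j)=k$, so $R^{ij}=s_k$. Thus $S$ splits into $\{u,\dots,k\}$ and $\{k+1,\dots,v\}$ as required, and the first claim follows by induction on $|S|$.

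For $i<j$, Equation (3) gives
$$\mathbb E\,R^{ij}=\sum_{k=i}^{j-1}\frac{\ell_ks_k}{y_i-y_j}=\frac{z_i-z_j}{y_i-y_j}.\qquad ∎$$

### 2.3 Good points and the sets $\mathcal D_m(\mu)$

Fix $\mu\in\mathbb R$. The signs $+$ and $-$ refer to the right and left sides of $\mu$. To each sign $\epsilon$ we attach two compact intervals, with all limits taken as $t\to\mu$ from side $\epsilon$:
$$I^\epsilon=\big[\liminf f'(t),\ \limsup f'(t)\big],\qquad D^\epsilon=\big[\liminf f[t,\mu],\ \limsup f[t,\mu]\big].$$
Then $D^\epsilon\subseteq I^\epsilon$ and $\partial f(\mu)=\operatorname{conv}(I^+\cup I^-)$. If $\partial f(t)$ has a limit from side $\epsilon$, that limit is $I^\epsilon$.

The function $f$ is *semismooth* at $\mu$ if $I^+$ and $I^-$ are single points. This is the usual notion in dimension one.

**Definition 2.4 (Good points).** The point $\mu$ is *good* if the following two conditions hold.

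(G1) The interval $\partial f(t)$ has a limit as $t\to\mu$ from each side.

(G2) Either $I^+=I^-$, or for both signs $\epsilon$,
$$\frac{|t-s|}{|t-\mu|}\operatorname{dist}\big(f[s,t],D^\epsilon\big)\longrightarrow0\tag{4}$$
as $t\to\mu$ from side $\epsilon$, uniformly for $s$ between $\mu$ (included) and $t$ (excluded).

**Proposition 2.5.** *The point $\mu$ is good in each of the following cases:*

a) *$\partial f$ is continuous at $\mu$;*

b) *$\partial f$ has one-sided limits at $\mu$, and $f$ has one-sided derivatives at $\mu$;*

c) *$f$ is semismooth at $\mu$.*

*For every $f$, the points of type* a) *form a dense $G_\delta$ subset of $\mathbb R$.*

**Proof.** In case a), both one-sided limits equal $\partial f(\mu)$, so $I^+=I^-$.

In case b), write $D^\epsilon=\{d\}$. The quantity in (4) equals
$$\frac{|f(t)-f(s)-d(t-s)|}{|t-\mu|}.$$
Its numerator is $o(|t-\mu|)+o(|s-\mu|)$, and $|s-\mu|\le|t-\mu|$. Hence (4) holds. Case c) is a special case of b).

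Finally, the upper endpoint of $\partial f$ is upper semicontinuous and the lower endpoint is lower semicontinuous. By Baire's theorem, each is continuous on a dense $G_\delta$ set. ∎

Condition (4) also holds on any side where $D^\epsilon=I^\epsilon$, because $f[s,t]$ is a mean value of $f'$.

**Definition 2.6 (The set $\mathcal D_m(\mu)$).** A matrix $B\in S^m$ belongs to $\mathcal D_m(\mu)$ if there are an ordered partition $C_1,\dots,C_r$ of its index set, signs $\epsilon_1,\dots,\epsilon_r$, and an endpoint $d_l$ of each $D^{\epsilon_l}$, such that for every $l$:

- $B[C_l]\in\mathcal T_{|C_l|}(I^{\epsilon_l})$;
- $B^{ij}=d_l$ whenever $i\in C_l$ and $j\in C_{l+1}\cup\dots\cup C_r$.

We call the sets $C_l$ *layers*. The set $\mathcal D_m(\mu)$ is finite and depends only on the four intervals $I^\pm$ and $D^\pm$. Like $\mathcal T_m(I)$, it is invariant under simultaneous permutations of rows and columns.

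A *staircase* is a symmetric $0$–$1$ matrix with nonincreasing rows and columns. The staircases form the set $\mathcal D_{\{01\}}(m)$ of [10], and their graphs are the threshold graphs [3].

**Lemma 2.7.** a) *Relax Definition 2.6 by allowing $B[C_l]$ to be any tree matrix with entries in $I^{\epsilon_l}$, and $d_l$ to be any point of $D^{\epsilon_l}$. The resulting matrices belong to $\operatorname{conv}\mathcal D_m(\mu)$.*

b) *If $m=1$ or $I^+=I^-$, then $\operatorname{conv}\mathcal D_m(\mu)=\operatorname{conv}\mathcal T_m(\partial f(\mu))$.*

c) *If $I^\pm=\{d^\pm\}$, then $\mathcal D_m(\mu)$ consists of the matrices $d^-\mathbf 1+(d^+-d^-)PAP^\top$, where $A$ is a staircase and $P$ is a permutation matrix.*

**Proof.** a) Argue as in Lemma 2.2, with the cube replaced by a product of the intervals $I^{\pm}$ and $D^{\pm}$.

b) Splitting off $C_1,C_2,\dots$ in turn shows that each element of $\mathcal D_m(\mu)$ is a tree matrix. Its entries lie in $\partial f(\mu)$, so Lemma 2.2 gives one inclusion. Conversely, in both cases each element of $\mathcal T_m(\partial f(\mu))$ satisfies Definition 2.6 with $r=1$.

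c) Given the layers and signs, put $w_i=\epsilon_l2^{-l}$ for $i\in C_l$. Then $B^{ij}=d^+$ if $w_i+w_j>0$, and $B^{ij}=d^-$ otherwise. Sorting $w$ in nonincreasing order produces a staircase.

Conversely, let $A$ be a staircase. If $A^{1m}=1$, its first row consists of ones, and we take $C_1=\{1\}$ with $\epsilon_1=+$. Otherwise its last row consists of zeros, and we take $C_1=\{m\}$ with $\epsilon_1=-$. Deleting this row and column leaves a staircase, and we continue by induction. ∎

## 3 Clarke generalized Jacobian

Let $\mu_1>\dots>\mu_q$ be the distinct eigenvalues of $X$. Put $N_k=\{i\mid\lambda_i(X)=\mu_k\}$ and $m_k=|N_k|$. Given sets $\mathcal S_k\subseteq S^{m_k}$, consider all $B\in S^n$ such that
$$B[N_k]\in\mathcal S_k,\qquad B^{ij}=f[\mu_k,\mu_l]\quad\text{for }i\in N_k,\ j\in N_l,\ k\ne l.\tag{5}$$
We denote this set by $\mathcal T(X)$ when $\mathcal S_k=\mathcal T_{m_k}(\partial f(\mu_k))$, and by $\mathcal D(X)$ when $\mathcal S_k=\mathcal D_{m_k}(\mu_k)$. A set of the form (5) is a Cartesian product, so its convex hull can be computed block by block.

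### 3.1 Reduction to limits of Löwner matrices

Let $\mathcal L_m(\mu)$ be the set of all limits of sequences $\mathcal B(x^\nu)$, where each $x^\nu$ has $m$ distinct coordinates in $\Omega\setminus\{\mu\}$ and $x^\nu\to(\mu,\dots,\mu)$. Define $\mathcal L(X)$ by (5) with $\mathcal S_k=\mathcal L_{m_k}(\mu_k)$. The next lemma adapts [10, Lemma 3.2].

**Lemma 3.1.** *For every $f$ and $X$, we have $\partial_CF(X)=\operatorname{conv}\big(O(n)^X\cdot\mathcal L(X)\big)$.*

**Proof.** Let $N$ consist of the matrices that have a repeated eigenvalue or share an eigenvalue with $X$. It is the zero set of a nonzero polynomial, so it is a null set.

Consider a sequence $Y_\nu$ as in (2), and choose $U_\nu\in O(n)^{Y_\nu}$. The matrices $\mathcal B(\lambda(Y_\nu))$ are bounded. Along a subsequence, we therefore have $U_\nu\to U$ and $\mathcal B(\lambda(Y_\nu))\to B$. Continuity of the eigenvalues gives $U\in O(n)^X$ and $B\in\mathcal L(X)$. By Theorem 1.1, $\nabla F(Y_\nu)\to U\cdot B$.

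Conversely, let $U\in O(n)^X$ and $B\in\mathcal L(X)$. Choose a defining sequence for each block $B[N_k]$, and concatenate these sequences into $x^\nu\to\lambda(X)$. Then $\mathcal B(x^\nu)\to B$. For large $\nu$, the matrices $Y_\nu=U(\operatorname{Diag}x^\nu)U^\top$ lie outside $N$. They converge to $X$, and $\nabla F(Y_\nu)\to U\cdot B$. ∎

### 3.2 Inner and outer estimates for $\mathcal L_m(\mu)$

Condition (G1) gives an inner estimate, and (G2) gives a matching outer estimate.

**Proposition 3.2.** *If $\mu$ satisfies* (G1), *then $\mathcal D_m(\mu)\subseteq\mathcal L_m(\mu)$.*

**Proof.** Fix $\delta>0$.

*Step 1: one layer.* Let $I$ be a compact interval. Let $J$ be an open interval such that, for every $t\in J$, the endpoints of $\partial f(t)$ differ from the corresponding endpoints of $I$ by less than $\delta$. We claim that for every $B\in\mathcal T_m(I)$, some $x$ with distinct coordinates in $J\cap\Omega$ satisfies $\|\mathcal B(x)-B\|_\infty<\delta$. We use induction on $m$, for all such $J$ at once.

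Let $c$ be an endpoint of $I$. The endpoints of $\partial f$ at a point are limits of nearby values of $f'$. Hence some $t\in J\cap\Omega$ satisfies $|f'(t)-c|<\delta$. This settles the case $m=1$.

For $m>1$, take a split $C,C'$ of $B$, and let $c$ be the value of $B$ on $C\times C'$. Choose $t$ as above, and then $t'\in J\setminus\{t\}$ with $|f[t,t']-c|<\delta$. Divided differences are continuous off the diagonal. So there are disjoint open subintervals $J_1\ni t$ and $J_2\ni t'$ of $J$ such that $|f[\cdot,\cdot]-c|<\delta$ on $J_1\times J_2$. Applying the induction hypothesis to $B[C]$ in $J_1$ and to $B[C']$ in $J_2$ proves the claim.

*Step 2: all layers.* Let $B\in\mathcal D_m(\mu)$, with data $C_l$, $\epsilon_l$, $d_l$. By (G1), there is $\eta\in(0,\delta)$ such that Step 1 applies to $I^+$ on $(\mu,\mu+\eta)$ and to $I^-$ on $(\mu-\eta,\mu)$. Put $W_1=(\mu-\eta,\mu+\eta)$.

Given an open interval $W_l\ni\mu$, choose $t_l\in W_l$ on side $\epsilon_l$ with $|f[t_l,\mu]-d_l|<\delta$. This is possible because $d_l$ is an endpoint of $D^{\epsilon_l}$. By continuity, there are disjoint open subintervals $J_l\ni t_l$ and $W_{l+1}\ni\mu$ of $W_l$ such that
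$$|f[\cdot,\cdot]-d_l|<\delta\quad\text{on }J_l\times W_{l+1}.$$
The interval $J_l$ lies on side $\epsilon_l$. Use Step 1 to choose the coordinates $x_i$, $i\in C_l$, in $J_l$.

All later layers are placed in $W_{l+1}$, so $\|\mathcal B(x)-B\|_\infty<\delta$. The coordinates of $x$ are distinct and satisfy $0<|x_i-\mu|<\delta$. Letting $\delta\to0$ ends the proof. ∎

**Proposition 3.3.** a) *For every $\mu$, we have $\mathcal L_m(\mu)\subseteq\operatorname{conv}\mathcal T_m(\partial f(\mu))$.*

b) *If $\mu$ satisfies* (G2), *then $\mathcal L_m(\mu)\subseteq\operatorname{conv}\mathcal D_m(\mu)$.*

**Proof.** Both right-hand sides are closed and invariant under permutations, so we may reorder coordinates freely. Fix $\delta>0$, and let $x$ have distinct coordinates in $\Omega\setminus\{\mu\}$.

a) Order the coordinates decreasingly. Apply Lemma 2.3 with $y_i=x_i$, $z_i=f(x_i)$ and $R^{ii}=f'(x_i)$. Then $\mathbb E\,R=\mathcal B(x)$.

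If all $x_i$ are close enough to $\mu$, every entry of $R$ is within $\delta$ of $\partial f(\mu)$. Project the entries onto this interval to obtain $R'$. By Lemma 2.2, $R'$ lies in $\operatorname{conv}\mathcal T_m(\partial f(\mu))$, and hence so does $\mathbb E\,R'$. Since $\|\mathcal B(x)-\mathbb E\,R'\|_\infty\le\delta$, part a) follows.

b) If $I^+=I^-$, use part a) and Lemma 2.7 b). Otherwise, choose $\eta>0$ such that, for $t$ on side $\epsilon$ and within $\eta$ of $\mu$,

- $\operatorname{dist}(f'(t),I^\epsilon)\le\delta$ whenever $t\in\Omega$;
- the quantity in (4) is at most $\delta$.

Suppose that $|x_i-\mu|<\eta$ for all $i$. Arrange $x_1,\dots,x_m$ and $\mu$ as $y_1>\dots>y_{m+1}$, with $y_p=\mu$. Construct $R$ with $z_i=f(y_i)$, with $R^{ii}=f'(y_i)$ for $i\ne p$, and with $R^{pp}=0$. Let $\widehat R$ be obtained by deleting row and column $p$. Up to ordering, $\mathbb E\,\widehat R=\mathcal B(x)$.

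We now read off layers from $R$. Start with $S_1=\{1,\dots,m+1\}$. As long as $S_l\neq\{p\}$, cut the interval $S_l$ at its gap $k_l$ with the smallest $\tau$. Let $S_{l+1}$ be the part containing $p$, and let $C_l$ be the other part. Put $\epsilon_l=+$ if $k_l<p$, and $\epsilon_l=-$ otherwise.

The points indexed by $C_l$ lie on side $\epsilon_l$ of $\mu$. By Lemma 2.3 and its proof,

- $R[C_l]$ is a tree matrix with entries within $\delta$ of $I^{\epsilon_l}$;
- $R^{ij}=s_{k_l}$ for $i\in C_l$ and $j\in S_{l+1}$.

In $\widehat R$, project the entries of each block $R[C_l]$ onto $I^{\epsilon_l}$. Project each value $s_{k_l}$ between layers onto $D^{\epsilon_l}$. By Lemma 2.7 a), the resulting matrix $R'$ belongs to $\operatorname{conv}\mathcal D_m(\mu)$.

To estimate the error, put $e_k=\operatorname{dist}(s_k,D^+)$ for $k<p$, and $e_k=\operatorname{dist}(s_k,D^-)$ for $k\ge p$. Let $E_k$ be the event that $k$ is one of the cuts $k_l$. Then
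$$\mathbb E\,\|\widehat R-R'\|_\infty\le\delta+\sum_{k=1}^m\mathbb P(E_k)\,e_k .$$
If $k=k_l<p$, then $S_l$ contains $\{k,\dots,p\}$, which forces $\kappa(k,p)=k$. Similarly, $k=k_l\ge p$ forces $\kappa(p,k+1)=k$. Equation (3) therefore gives
$$\mathbb P(E_k)\le\frac{y_k-y_{k+1}}{y_k-\mu}\quad(k<p),\qquad \mathbb P(E_k)\le\frac{y_k-y_{k+1}}{\mu-y_{k+1}}\quad(k\ge p).$$
In both cases, $\mathbb P(E_k)e_k$ is bounded by the quantity in (4), hence by $\delta$. Thus $\mathcal B(x)$ is within $(m+1)\delta$ of $\mathbb E\,R'\in\operatorname{conv}\mathcal D_m(\mu)$. Since $\delta$ is arbitrary, part b) follows. ∎

### 3.3 The general formula

**Theorem 3.4 (Clarke generalized Jacobian).** *Let $f:\mathbb R\to\mathbb R$ be locally Lipschitz, let $F$ be its Löwner operator, and let $X\in S^n$.*

a) *With no further assumption,*
$$\partial_CF(X)\subseteq\operatorname{conv}\big(O(n)^X\cdot\mathcal T(X)\big).\tag{6}$$

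b) *If every repeated eigenvalue of $X$ is good, then*
$$\partial_CF(X)=\operatorname{conv}\big(O(n)^X\cdot\mathcal D(X)\big).\tag{7}$$

c) *If $\partial f$ is continuous at every repeated eigenvalue of $X$, then equality holds in* (6).

**Proof.** By Lemma 3.1 and Equation (1), it suffices to compare convex hulls block by block. Part a) then follows from Proposition 3.3 a).

At a simple eigenvalue $\mu$, each of $\mathcal L_1(\mu)$, $\mathcal D_1(\mu)$ and $\mathcal T_1(\partial f(\mu))$ has convex hull $\partial f(\mu)$. At a good eigenvalue, Propositions 3.2 and 3.3 b) give
$$\mathcal D_m(\mu)\subseteq\mathcal L_m(\mu)\subseteq\operatorname{conv}\mathcal D_m(\mu).$$
This proves b). Part c) follows from b), Proposition 2.5 a) and Lemma 2.7 b). ∎

**Example 3.5 (The projection).** The function $f(t)=\max\{t,0\}$ is semismooth everywhere. The block of $\mathcal D(X)$ is $\mathbf 1$ at a positive eigenvalue and $0$ at a negative one. At the zero eigenvalue it is a permuted staircase, by Lemma 2.7 c). The permutation is absorbed by $O(n)^X$, since $U\cdot(PBP^\top)=(UP)\cdot B$. Hence (7) is Theorem 3.7 of [10].

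**Example 3.6 (Generic functions).** Give the $1$-Lipschitz functions on $\mathbb R$ the topology of uniform convergence on bounded sets. Those with $\partial f\equiv[-1,1]$ form a residual set [1]. For each of them, (6) is an equality for every $n$ and every $X$.

**Example 3.7 (A kink with oscillations).** Let $A\subset\mathbb R$ be measurable, with density $1/2$ at the origin from each side. Suppose that $A$ and its complement both meet every open interval in positive measure. Define
$$f(t)=\max\{t,0\}+\int_0^t(2\chi_A(s)-1)\,ds.$$
This function is nowhere semismooth, but every point is good. Indeed, $\partial f$ is continuous away from the origin, and at the origin
$$I^+=[0,2],\qquad I^-=[-1,1],\qquad D^+=\{1\},\qquad D^-=\{0\}.$$
So (7) holds at every $X$. At the zero eigenvalue, its patterns are staircases in which each index has been replaced by a cograph block.

## 4 Sharpness of the formula

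### 4.1 Extreme points

**Proposition 4.1.** *Suppose that, at each repeated eigenvalue of $X$, either $\partial f$ is continuous or $f$ is semismooth. Define $\mathcal E(X)$ by* (5), *taking $\mathcal S_k=\mathcal D_{m_k}(\mu_k)$ where $f$ is semismooth and $\mathcal S_k=\mathcal T_{m_k}(\partial f(\mu_k))$ elsewhere. Then $O(n)^X\cdot\mathcal E(X)$ is exactly the set of extreme points of $\partial_CF(X)$.*

**Proof.** By Theorem 3.4 b) and Lemma 2.7 b), this set has convex hull $\partial_CF(X)$.

Write $\partial f(\mu_k)=[c_k-\rho_k,c_k+\rho_k]$, and let $B_0$ be the matrix (5) with diagonal blocks $c_k\mathbf 1$. It is constant on each block, so $V_0=U\cdot B_0$ does not depend on $U\in O(n)^X$. Let $B$ be any matrix of the form (5) whose $k$-th diagonal block has entries $c_k\pm\rho_k$, for every $k$. In the Hilbert–Schmidt norm,
$$\|U\cdot B-V_0\|^2=\sum_k\frac{m_k(m_k+1)}2\,\rho_k^2.\tag{8}$$
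Thus $O(n)^X\cdot\mathcal E(X)$ lies on a sphere. A subset of a Euclidean sphere is the set of extreme points of its convex hull. ∎

The entrywise estimate of [2] is (6) with $\mathcal T(X)$ replaced by the set of all matrices (5) whose $k$-th diagonal block has entries in $\partial f(\mu_k)$.

**Corollary 4.2.** *Suppose that $X$ has an eigenvalue $\mu$ of multiplicity $m\ge4$, and that $\partial f(\mu)=[a,b]$ with $a<b$. Then the entrywise estimate is strictly larger than the right-hand side of* (6).

**Proof.** Let $A$ be the adjacency matrix of a path on four vertices together with $m-4$ isolated vertices. Choose $B$ as in (8), with block $a\mathbf 1+(b-a)A$ at $\mu$.

Suppose that $U\cdot B$ belongs to the right-hand side of (6). It lies on the sphere (8), as does $O(n)^X\cdot\mathcal T(X)$, so it belongs to the latter set. Restricting to matrices supported on the eigenspace of $\mu$ gives
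$$W\cdot A=W'\cdot A'$$
for some $W,W'\in O(m)$ and $A'\in\mathcal T_m([0,1])$. Evaluation at the identity matrix shows that $A'$ has zero diagonal.

The map $W\cdot A$ is an orthogonal projector. If $(H_\alpha)$ is an orthonormal basis of its range, the matrix $2\sum_\alpha H_\alpha^2$ does not depend on the basis. In the basis $(w_iw_j^\top+w_jw_i^\top)/\sqrt2$, indexed by the edges, we see that its eigenvalues are the vertex degrees of $A$. The same holds for $A'$, whose nonzero degrees are therefore $2,2,1,1$. These degrees force a path on four vertices, which contradicts $A'\in\mathcal T_m([0,1])$. ∎

### 4.2 The range of validity of finite formulas

We use two linear functionals on the maps $V:S^m\to S^m$:
$$p(V)=\langle V(I_m),I_m\rangle,\qquad e(V)=\operatorname{trace}V-p(V).$$
They are invariant under orthogonal conjugation, and
$$p(U\cdot B)=\sum_iB^{ii},\qquad e(U\cdot B)=\sum_{i<j}B^{ij}.$$

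**Proposition 4.3.** *Suppose that $f$ has one-sided derivatives $d^\pm$ at $\mu$. Let $\Psi$ be the Löwner operator of the directional derivative $f'(\mu;\cdot)$. Then $\partial_CF(\mu I_m)=\partial_C\Psi(0)$ in $S^m$ for every $m$ if, and only if, $f$ is semismooth at $\mu$.*

**Proof.** If $f$ is semismooth at $\mu$, then (7) and Lemma 2.7 c) give the same description of both sets.

Conversely, suppose that the sets agree for every $m$. If $d^+=d^-$, the case $m=1$ shows that $\partial f(\mu)$ is a point. Otherwise, subtract a linear function and rescale, so that $d^+=1$ and $d^-=0$.

Let $c$ be a cluster value of $f'$ from the right. Choose $x_1>\dots>x_m>\mu$ successively, with $f'(x_i)$ close to $c$. Take each $x_j$ so close to $\mu$ that $f[x_i,x_j]$ is close to $f[x_i,\mu]$ for all $i<j$. This shows that $\mathcal L_m(\mu)$ contains the matrix $B$ with $c$ on the diagonal and $1$ elsewhere.

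Hence $I_m\cdot B$ is a convex combination of maps $U\cdot A$, with $A$ a staircase. Comparing the values of $e$, we see that every staircase used has all its off-diagonal entries equal to $1$. Such a staircase has trace $m-1$ or $m$. Comparing the values of $p$ gives $m-1\le mc\le m$. This holds for every $m$, so $c=1$.

For a cluster value $c$ from the left, the same argument gives $0\le mc\le1$, so $c=0$. ∎

**Example 4.4 (Infinitely many orbits).** Let $f(t)=t^2\sin(1/t)$, with $f(0)=0$. At the origin $I^+=I^-=[-1,1]$, so (G2) holds, while (G1) fails. We show that, in $S^2$, the set $\partial_CF(0)$ is not the convex hull of finitely many $O(2)$-orbits.

For distinct nonzero $s,t$, write $1/s=\alpha+h$ and $1/t=\alpha-h$. As $s,t\to0$,
$$\frac{f'(s)+f'(t)}2=-\cos\alpha\cos h+o(1),$$
$$f[s,t]=-\cos\alpha\,\frac{\sin h}h+s\sin\frac1s+t\sin\frac1t=-\cos\alpha\,\frac{\sin h}h+o(1).$$
By Lemma 3.1, the image of $\partial_CF(0)$ under $(p/2,e)$ is
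$$K=\operatorname{conv}\Big\{\pm\Big(\cos h,\frac{\sin h}h\Big)\ \Big|\ h\ge0\Big\},$$
with $\sin h/h=1$ at $h=0$. Indeed, each of these points is obtained by letting $\alpha\to\infty$ along suitable multiples of $\pi$. The limits with $|h|\to\infty$ lie on the segment between the two points given by $h=\pi$.

For $h>0$ we have
$$-2<3\,\frac{\sin h}{h}-\cos h<2.$$
The left inequality follows from $\sin h/h>-1/\pi$. The right one holds because $h-3\sin h/(2+\cos h)$ vanishes at $0$ and has derivative $(1-\cos h)^2/(2+\cos h)^2$.

Therefore $\varphi(u,v)=2+u-3v$ is nonnegative on $K$ and vanishes only at $(1,1)$. If $K$ were a polygon, there would be $\gamma>0$ with $\varphi(u,v)\ge\gamma(1-u)$ at its vertices, and hence on all of $K$. But at the point $(\cos h,\sin h/h)$, we have $\varphi=O(h^4)$ and $1-u\sim h^2/2$ as $h\to0$. So $K$ is not a polygon. Since $p$ and $e$ are constant on orbits, the claim follows.

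## 5 Two extensions

### 5.1 Euclidean Jordan algebras

Let $\mathbb V$ be a Euclidean Jordan algebra of rank $n$, with the trace inner product [8]. The Löwner operator maps $\sum y_ic_i$ to $\sum f(y_i)c_i$, where $c=(c_1,\dots,c_n)$ is a Jordan frame. Let $\Pi_{ij}(c)$ be the Peirce projectors of $c$, and put
$$c\cdot B=\sum_{i\le j}B^{ij}\,\Pi_{ij}(c).$$

**Theorem 5.1.** *Theorem 3.4 holds in $\mathbb V$, with $O(n)^X$ replaced by the set of Jordan frames $c$ such that $X=\sum_i\lambda_i(X)c_i$.*

**Proof.** For $Y=\sum y_ic_i$ and $Y'=\sum y'_jc'_j$, the numbers $\langle c_i,c'_j\rangle$ form a doubly stochastic matrix. Consequently,
$$\|F(Y)-F(Y')\|^2=\sum_{i,j}\big(f(y_i)-f(y'_j)\big)^2\langle c_i,c'_j\rangle .$$
Comparison with the same identity for $f(t)=t$ shows that $F$ is locally Lipschitz. By Sun and Sun [12], $F$ is differentiable at $Y$ if, and only if, $y\in\Omega^n$, and then $\nabla F(Y)=c\cdot\mathcal B(y)$.

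The Jordan frames form a compact set, on which each $\Pi_{ij}$ is continuous. The coefficients of the characteristic polynomial are polynomials on $\mathbb V$. Hence the ordered eigenvalues are continuous, and the set $N$ of Lemma 3.1 is again the zero set of a nonzero polynomial. The proof of that lemma therefore carries over. The rest of the proof of Theorem 3.4 uses only $f$ and the linearity of $c\cdot B$ in $B$. ∎

Taking $f(t)=\max\{t,0\}$ gives the projection onto a symmetric cone, the case treated in [9].

### 5.2 Spectral operators

The outer estimate extends to nonseparable maps, including the projection onto any nonempty closed convex subset of $S^n$ that is invariant under orthogonal conjugation. In this generality we prove only an inclusion.

Let $g:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, with $g(Px)=Pg(x)$ for all permutation matrices $P$. The spectral operator
$$G(Y)=U\big(\operatorname{Diag}g(\lambda(Y))\big)U^\top,\qquad U\in O(n)^Y,$$
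is well defined and locally Lipschitz [6, 7].

Let $U\cdot(J,B)$ be the map that multiplies the diagonal of $U^\top HU$ by the matrix $J$, multiplies its off-diagonal entries by the $B^{ij}$, and conjugates back by $U$. Suppose that $y=\lambda(Y)$ has distinct coordinates. By [6], $G$ is differentiable at $Y$ exactly when $g$ is differentiable at $y$. In that case,
$$\nabla G(Y)=U\cdot(\nabla g(y),A(y)),\qquad A^{ij}(y)=\frac{g_i(y)-g_j(y)}{y_i-y_j}\quad(i\neq j).$$

For a repeated eigenvalue $\mu_k$ of $X$, define the compact interval
$$I_k=\Big\{\tfrac12\big(J^{ii}-J^{ij}-J^{ji}+J^{jj}\big)\ \Big|\ J\in\partial_Cg(\lambda(X))\Big\},\qquad i\ne j\text{ in }N_k.$$
By the symmetry of $g$, it does not depend on $i$ and $j$.

**Proposition 5.2.** *The set $\partial_CG(X)$ is contained in the convex hull of the maps $U\cdot(J,B)$, where*

- *$U\in O(n)^X$ and $J\in\partial_Cg(\lambda(X))$;*
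- *$B[N_k]\in\mathcal T_{m_k}(I_k)$ whenever $m_k\ge2$;*
- *$B^{ij}=A^{ij}(\lambda(X))$ whenever $\lambda_i(X)\ne\lambda_j(X)$.*

**Proof.** Pass to subsequences as in Lemma 3.1. It then suffices to show that, as $y\to\lambda(X)$ with strictly decreasing coordinates, the off-diagonal part of $A(y)[N_k]$ approaches that of $\operatorname{conv}\mathcal T_{m_k}(I_k)$.

Let $i,i+1\in N_k$. Let $P$ exchange these indices, and let $v$ be the difference of the $i$-th and $(i+1)$-st standard basis vectors. Then
$$y-Py=(y_i-y_{i+1})v,\qquad\langle g(y)-g(Py),v\rangle=2\big(g_i(y)-g_{i+1}(y)\big).$$
By the mean value theorem [4, Proposition 2.6.5], we have $A^{i,i+1}(y)=\frac12\langle Jv,v\rangle$ for some $J$ in the convex hull of $\partial_Cg$ over the segment $[y,Py]$. This segment shrinks to $\lambda(X)$, and $\partial_Cg$ is upper semicontinuous. Hence $\operatorname{dist}(A^{i,i+1}(y),I_k)\to0$.

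Now apply Lemma 2.3 within $N_k$, with $z_i=g_i(y)$ and any diagonal in $I_k$. Projecting the entries onto $I_k$, as in Proposition 3.3 a), completes the proof. ∎
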